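# Server Extrapolation in Federated Min-Max Optimization: The Exact Communication Complexity of CODASCA

Claude

*Autonomous unpublished manuscript*

## Abstract

CODASCA was introduced by Yuan et al. for federated deep AUC maximization. It solves strongly convex strongly concave subproblems by local descent-ascent steps with control variates, after which the server extrapolates by a factor $\eta_g$. We determine, for every $\eta_g>0$, how this factor affects communication. Consider exact gradients, arbitrary heterogeneity, condition number $\kappa$, and the best local step size and communication window. The worst-case number of rounds per digit of accuracy is $\Theta(\kappa^2)$ if $\eta_g>1$, $\Theta(\kappa^{4/3})$ if $\eta_g=1$, and $\Theta(\kappa^{6/5})$ if $\eta_g<1$, apart from one exceptional sequence. At $\eta_g=1/6,1/8,1/10,\dots$ it is $\Theta(\kappa^{8/7})$, and at the single value $\eta_g=1/4$ it is the optimal $\Theta(\kappa)$. The upper bounds are global and need no smoothness beyond Lipschitz gradients. The lower bounds hold on quadratics with at most three clients.

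## 1 Introduction

AUC maximization with the square loss can be written as a min-max problem whose objective is an average over examples [1]. This makes it suitable for federated learning, where several organizations train one model without pooling their data [2]. When their data differ, local updates drift apart. CODASCA [3] corrects the drift by applying the control variates of SCAFFOLD [4] to both the primal and the dual variable.

Each round of CODASCA ends with a server step that multiplies the average local displacement by a factor $\eta_g$. Yuan et al. [3] present the choice $\eta_g>1$ as an acceleration. Their theorem takes $\eta_g=\sqrt K$ for $K$ clients, which suppresses a noise term, and uses order $\kappa^2$ rounds per subproblem. Their experiments instead tune $\eta_g$ over $\{1.1,\,1,\,0.999,\,0.99\}$. It is natural to ask which side of $1$ is the right one, and whether the choice affects more than a constant.

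**Table 1.** Worst-case rounds per digit of accuracy for the subproblem solver of CODASCA, with the best local step size and window $I$. Every entry is both an upper and a lower bound. The bound in [3] is $O(\kappa^2)$.

| Server factor | Rounds | A window that attains it |
|---|---|---|
| $\eta_g>1$ | $\Theta(\kappa^{2})$ | any $I$ |
| $\eta_g=1$ | $\Theta(\kappa^{4/3})$ | any $I\ge\kappa^{2/3}$ |
| $\eta_g<1$, not listed below | $\Theta(\kappa^{6/5})$ | any fixed $I>1/(1-\eta_g)$ |
| $\eta_g\in\{1/6,1/8,1/10,\dots\}$ | $\Theta(\kappa^{8/7})$ | $I=1/(2\eta_g)$ |
| $\eta_g=1/4$ | $\Theta(\kappa)$ | $I=2$ |

We show that $\eta_g$ decides the exponent of $\kappa$. Our contributions are as follows.

- First, we prove lower bounds for every constant choice of the two step sizes and the window. They come from an instability caused by control variates that are one round old.
- Second, we prove matching upper bounds for all smooth strongly convex strongly concave objectives, with no bound on heterogeneity. To our knowledge, these are the first such bounds below $\kappa^2$ for this algorithm.
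- Third, we determine the complexity for each pair $(\eta_g,I)$. With plain averaging it is $\Theta(\kappa^{4/3}+\kappa^2/I)$, so local steps help until $I\approx\kappa^{2/3}$ and no further. The transition around $\eta_g=1$ has width $\kappa^{-2/3}$.

## 2 Related Work

**Federated Min-Max Optimization.** The closest results are those of Yuan et al. [3] and Hou et al. [5]. Under arbitrary heterogeneity, Hou et al. obtain $\widetilde O(\kappa^2)$ rounds for a SCAFFOLD variant with freshly computed control variates, and $\widetilde O(\kappa)$ after adding an outer Catalyst loop. Mangold et al. [6] obtain $\widetilde O(\kappa^2)$ for linear operators. Zhang et al. [7] obtain $\widetilde O(\kappa)$ expected rounds with random communication times and $\widetilde O(\kappa^2)$ local steps. Order $\kappa$ is also attained by distributed extragradient, and it is optimal for distributed first-order methods [8]. Thus the order $\kappa$ is known for other algorithms. What is new here is the complexity of CODASCA itself.

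**Control Variates and Server Step Sizes.** For minimization, Mangold et al. [9] analyze stochastic SCAFFOLD with $\eta_g=1$. Tovmasyan et al. [10] give sharp rates for another variant under Hessian similarity. Server extrapolation can help in convex minimization [11]. These works do not treat the rotational dynamics of min-max problems.

**Lookahead and Numerical Stability.** With identical clients and $\eta_g<1$, the method reduces to Lookahead, whose stabilizing effect on games and link to extragradient are known [12, 13]. Exponents of the form $2j/(2j-1)$ also occur in step size restrictions for explicit schemes applied to a single skew-symmetric operator [14]. The fractional exponents in Table 1 come from differences between clients.

**Tools.** Lemma 4 below is a monotone-operator analogue of Zarantonello's inequality for nonexpansive maps [15], and we claim no novelty for it. Strengthening pairwise inequalities through an auxiliary point is studied systematically in [16]. Monotonicity between consecutive iterates is used in the last-iterate analysis of extragradient [17].

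## 3 Preliminaries and Notations

We consider
$$\min_{\mathbf v}\max_{\alpha}\ \frac1K\sum_{k=1}^K f_k(\mathbf v,\alpha)$$
over Euclidean spaces. Write $z=(\mathbf v,\alpha)$ and $G_k=(\nabla_{\mathbf v}f_k,-\nabla_\alpha f_k)$.

**Assumption 1.** Each $f_k$ is $\mu$-strongly convex in $\mathbf v$ and $\mu$-strongly concave in $\alpha$. Each $G_k$ is $\ell$-Lipschitz.

Then each $G_k$ is $\mu$-strongly monotone, and there is a unique saddle point $z_*$. Put $\kappa=\ell/\mu$.

**Algorithm.** We study the subproblem solver of CODASCA (Algorithm 4 of [3]) with exact gradients, and we track its server iterate. Start from $z_0$ and $\mathbf c_0^k=0$, and let $\mathbf c_r$ be the average of the $\mathbf c_r^k$. Round $r$ is
$$
\begin{aligned}
x^k_{r,0}&=z_r,\qquad x^k_{r,t+1}=x^k_{r,t}-\eta_l\big(G_k(x^k_{r,t})-\mathbf c^k_r+\mathbf c_r\big)\quad(0\le t<I),\\
\mathbf c^k_{r+1}&=\frac1I\sum_{t<I}G_k(x^k_{r,t}),\qquad
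z_{r+1}=z_r+\eta_g\Big(\frac1K\sum_kx^k_{r,I}-z_r\Big).
\end{aligned}
$$

**Notations.** Let $\rho=\sup\limsup_r|z_r-z_*|^{1/r}$, where the supremum is over all instances satisfying Assumption 1 and all $z_0$. The communication complexity is
$$\mathcal R(\eta_g,I)=\inf\{1/(1-\rho):\ \eta_l>0,\ \rho<1\}.$$
We use the parameters
$$\tau=\eta_lI\ell,\qquad \delta=\eta_lI\mu=\tau/\kappa,\qquad \beta=\eta_g-1+1/I,\qquad \beta_\pm=\max\{\pm\beta,0\}.$$
For $I\ge2$ define
$$
m=\begin{cases}3&\text{if }2\eta_gI\ne1,\\ 4&\text{if }2\eta_gI=1,\ I\ge3,\\ \infty&\text{if }(\eta_g,I)=(1/4,2),\end{cases}
\qquad
\Gamma(\tau)=\beta_+\tau^2+\frac{\tau^{2m}}{\beta_-+\tau^2},
$$
with $\Gamma=0$ when $m=\infty$. We will prove that $\mathcal R(\eta_g,I)\asymp\Lambda$, where
$$
\Lambda=\begin{cases}
\kappa^{4/3}+\beta\kappa^2&\text{if }\beta\ge0,\\
\min\{\kappa^{4/3},\ \kappa^{6/5}|\beta|^{-1/5}\}&\text{if }\beta<0,\ m=3,\\
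\kappa^{8/7}&\text{if }m=4,\\
\kappa&\text{if }m=\infty.
\end{cases}\tag{1}
$$
The first case includes $I=1$. Note that $m=4$ forces $\beta\le-1/2$.

Positive constants $c,C$, with or without subscripts, depend only on $\eta_g$. So do the constants in $O(\cdot)$ and $\asymp$. In the lemmas and theorems they can be taken absolute for $\eta_g\in[1/2,2]$.

**Remark.** The stage problems of [3] satisfy Assumption 1 with $\kappa=O(\ell/\mu_2)$, where $\mu_2$ is the dual curvature, so our upper bounds apply to them. Our lower bounds are worst-case over Assumption 1. We claim no lower bound for the smaller classes of AUC objectives or of problems with primal curvature of order $\ell$.

## 4 Lower Bounds

A round makes progress of order at most $\delta$, so one would like $\tau=\kappa\delta$ to be large. The following lemma gives the obstruction.

**Lemma 1 (Divergence).** Let $I\ge2$ and $m<\infty$. There are constants $c_0,\tau_0\in(0,1)$ such that, if
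$$\delta\le c_0\,\Gamma(\min\{\tau,\tau_0\}),$$
then $|z_r-z_*|$ grows geometrically on some quadratic instance satisfying Assumption 1.

**Remark.** The proof considers an average operator that rotates by an angle of order $\theta\le\tau$ per round. Up to constants, the amplitude grows at rate
$$\beta\theta^2+\tau^m\theta-\delta.$$
The first term comes from the server step and is present for identical clients. The second comes from the old control variates. It is linear in $\theta$, so damping ($\beta<0$) cannot cancel it for slow rotations. Maximizing over $\theta$ gives $\Gamma$.

Lemma 1 leaves open very long windows, in which the clients nearly solve their local problems. The next lemma shows that these are slow.

**Lemma 2 (Progress per round).** Let $I\ge2$, let $\kappa$ exceed a constant, and suppose $\rho<1$. Then:

(i) $\tau\le CI$ and $1-\rho\le\eta_g\delta$.

(ii) If $\tau$ exceeds a constant, then $1-\rho\le C/(\delta\kappa^2)$.

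**Theorem 1.** For every $\eta_g>0$, every $I\ge1$ and every $\kappa\ge C$, we have $\mathcal R(\eta_g,I)\ge c\Lambda$.

**Remark.** (i) Except when $m=4$, the hard instances have one primal variable, one dual variable and at most three clients. For $m=4$ they have two variables of each kind and two clients. Clients can be replicated without changing the iterates.

(ii) The operators in these instances are affine. With unbiased stochastic gradients, $\mathbb E z_r$ therefore follows the same recursion, and the lower bounds persist.

## 5 Matching Upper Bounds

The lower bounds depend on Taylor coefficients of order three and four. Under Assumption 1, however, the operators need not even be differentiable.

> *Can a nonlinear problem make CODASCA slower than the worst quadratic problem does?*

It cannot. A monotone Lipschitz operator can bend along a segment only if it is strictly monotone along that segment, by a corresponding amount. The resulting contraction pays for the error caused by the bending. We use this by applying one energy inequality twice, to the iterates and to their differences between rounds.

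Let $E_0=|z_0-z_*|^2+\frac1{K\ell^2}\sum_k|G_k(z_*)|^2$.

**Lemma 3 (Convergence).** Suppose Assumption 1 holds and $I\ge2$. There are constants $C_0,\tau_1$ such that, if $\tau\le\tau_1$ and $\delta\ge C_0\Gamma(\tau)$, then
$$|z_r-z_*|^2\le C\delta^{-3}(1-c\delta)^rE_0\qquad\text{for all }r.$$

**Remark.** For small $\tau$ and $m<\infty$, Lemmas 1 and 3 locate the stability threshold at $\delta\asymp\Gamma(\tau)$. Heterogeneity enters the upper bound only through $E_0$.

**Theorem 2.** Suppose Assumption 1 holds. For any $\eta_g>0$ and $I\ge1$, set $\eta_l=c/(I\mu\Lambda)$ with $c$ a sufficiently small constant. Then, for $0<\epsilon\le E_0$, we have $|z_r-z_*|^2\le\epsilon$ whenever
$$r\ge C\Lambda\log(2\kappa E_0/\epsilon).$$
Consequently $\mathcal R(\eta_g,I)\asymp\Lambda$ for $\kappa\ge C$, and $\inf_I\mathcal R(\eta_g,I)$ is given by Table 1.

**Remark.** (i) Uniformly for $\eta_g\in[1/2,2]$,
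$$
\inf_I\mathcal R(\eta_g,I)\asymp\begin{cases}\kappa^{4/3}+(\eta_g-1)\kappa^2&\text{if }\eta_g\ge1,\\ \min\{\kappa^{4/3},\ \kappa^{6/5}(1-\eta_g)^{-1/5}\}&\text{if }\eta_g<1.\end{cases}
$$
Any fixed extrapolation therefore removes the worst-case benefit of local steps, up to a constant factor.

(ii) The pair $(\eta_g,I)=(1/4,2)$ is the only one with complexity $O(\kappa)$. It also uses only $\widetilde O(\kappa)$ gradients per client.

(iii) The proof uses only that the $G_k$ are strongly monotone and Lipschitz. It therefore covers unconstrained strongly monotone games as well.

## 6 Conclusion

We have determined the worst-case communication complexity of the CODASCA subproblem solver for every server factor and every window. Extrapolation, averaging and damping give different powers of $\kappa$, and exactly one tuning is optimal. The upper bounds assume exact gradients. Whether the same exponents can be combined with a linear speedup in the number of stochastic samples is not settled here.

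## Appendix A. Auxiliary Lemmas

Write $a=\eta_g$ and $q=\frac{I-1}{2I}$, so that $\beta=a-2q$. The symbol $\mathbb E_t$ denotes the average over $t=0,\dots,I-1$. The symbol $\Delta$ denotes the forward difference, taken in $r$ for sequences indexed by rounds.

**Normal form.** Translate so that $z_*=0$. Stack the clients' vectors, with inner product $\frac1K\sum_k\langle x^k,y^k\rangle$. Let $\Pi$ replace each block by the average of the blocks, let $\Pi^\perp=\mathrm{Id}-\Pi$, and identify $z_r$ with $K$ copies of itself. Put
$$F(x)^k=\eta_lI\big(G_k(x^k)-G_k(0)\big),\qquad u_r^k=\eta_lI\big(\mathbf c^k_r-\mathbf c_r-G_k(0)\big).$$
Then $F$ is $\tau$-Lipschitz and $\delta$-strongly monotone, $F(0)=0$, $\Pi z_r=z_r$ and $\Pi u_r=0$. With $F_{r,t}=F(x_{r,t})$, the algorithm becomes
$$
\begin{gathered}
x_{r,t}=z_r-\frac1I\sum_{j<t}(F_{r,j}-u_r),\qquad g_r=\mathbb E_tF_{r,t},\\
z_{r+1}=z_r-a\Pi g_r,\qquad u_{r+1}=\Pi^\perp g_r.
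\end{gathered}\tag{2}
$$
Set $d_r=g_r-u_r$. Then $\Delta z=-a\Pi d$ and $\Delta u=\Pi^\perp d$. Finally, write
$$[p,p']=\langle F(p')-F(p),p'-p\rangle\ge0.$$

**Lemma 4.** Let $\lambda\in[0,1]$, $y=(1-\lambda)p+\lambda p'$ and $\bar F=(1-\lambda)F(p)+\lambda F(p')$. Then $|\bar F-F(y)|^2\le\tau[p,p']$.

*Proof.* For every vector $h$,
$$0\le(1-\lambda)[p,y+h]+\lambda[p',y+h]=\langle F(y+h)-\bar F,h\rangle+\lambda(1-\lambda)[p,p'].$$
Hence $\langle\bar F-F(y),h\rangle\le\tau|h|^2+\frac14[p,p']$. Take $h=(\bar F-F(y))/(2\tau)$. ∎

**Lemma 5.** For points $p_0,\dots,p_J$ with $J\ge2$, put $F_j=F(p_j)$ and
$$\nu^2=\tau\sum_{j<J}[p_j,p_{j+1}]+\tau^2\sum_{j<J-1}|\Delta^2p_j|^2.$$
Then $|\Delta^2F_j|\le10\nu$ for $j<J-1$. Moreover, with a constant depending only on $J$,
$$F(p_0+s\Delta p_0)=F_0+s\Delta F_0+O(\nu)\qquad(0\le s\le J).$$

*Proof.* Expanding the inner products gives
$$[p_0,p_J]=J\sum_{j<J}[p_j,p_{j+1}]-\sum_{i<j<J}\langle\Delta F_i-\Delta F_j,\Delta p_i-\Delta p_j\rangle.\tag{3}$$
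Let $y=|\Delta^2F_j|$. Applied to three consecutive points, (3) gives $\tau[p_j,p_{j+2}]\le2\nu^2+\nu y$. Lemma 4 with $\lambda=1/2$ gives
$$y\le2\sqrt{\tau[p_j,p_{j+2}]}+\tau|\Delta^2p_j|.$$
Thus $y^2\le18\nu^2+8\nu y$, and $y\le10\nu$.

It follows that $F_J-F_0=J\Delta F_0+O(\nu)$ and, by (3), that $\tau[p_0,p_J]=O(\nu^2)$. Also $p_J-p_0=J\Delta p_0+O(\nu/\tau)$. Now apply Lemma 4 to $p_0,p_J$ with $\lambda=s/J$, and use the Lipschitz bound. ∎

**Lemma 6.** Let $I\ge2$. Then $\Gamma(\lambda\tau)\le\lambda^2\Gamma(\tau)$ for $0<\lambda\le1$. If $\tau_*$ is the largest $\tau\in(0,1]$ with $\Gamma(\tau)\le\tau/\kappa$, then $\kappa/\tau_*\asymp\Lambda$.

*Proof.* The function $\Gamma(\tau)/\tau^2$ is nondecreasing, which gives the first claim. In the four cases of (1), $\Gamma(\tau)/\tau$ is comparable on $(0,1]$ to
$$\beta\tau+\tau^3,\qquad \min\{\tau^3,\tau^5/|\beta|\},\qquad \tau^7,\qquad 0,$$
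respectively. Solving $\Gamma(\tau)/\tau\le1/\kappa$ gives the second claim. ∎

## Appendix B. Analysis of the Lower Bounds

### B.1 The instances

Identify $(\mathbf v,\alpha)$ with $z=\mathbf v+i\alpha$. For a complex symmetric matrix $X_k$ and a complex vector $y_k$, let
$$\eta_lI\,f_k=\operatorname{Re}\big(\tfrac12z^\top X_kz-y_k^\top z\big),\qquad\text{so that}\qquad \eta_lI\,G_k(z)=X_kz-y_k.$$
Assumption 1 holds if $\operatorname{Re}X_k\succeq\delta\,\mathrm{Id}$ and $\|X_k\|\le\tau$. If $\sum_ky_k=0$, then $z_*=0$ and $u_0=(y_k)_k$. Every $u_0\in\ker\Pi$ can therefore be realized, even though the control variates start at zero.

Take $A\in\mathbb C$ and $b\ge0$ with $\operatorname{Re}A\ge\delta$ and $|A|+3b\le\tau$. We use two families, both of which satisfy Assumption 1.

- **Three clients in $\mathbb C$.** Let $\mathbf 1=(1,1,1)$, $\sigma=\pm(\sqrt2,-1/\sqrt2,-1/\sqrt2)$ and $X_k=A+ib\sigma_k$. Note that $\sigma_k^2=1\pm\sigma_k/\sqrt2$. Put $\gamma=\pm i/\sqrt2$, with the same sign.
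- **Two clients in $\mathbb C^2$.** Choose $\gamma\in\{1+i,1-i\}$ and let $X_{1,2}=\begin{pmatrix}A&\pm ib\\ \pm ib&A+\gamma b\end{pmatrix}$. Put $\mathbf 1=((1,0),(1,0))$ and $\sigma=((0,1),(0,-1))$.

In both families $\Pi\mathbf 1=\mathbf 1$ and $\Pi\sigma=0$. The complex span of $\mathbf 1,\sigma$ is invariant under $F$, which acts there as
$$X=A\,\mathrm{Id}+bY,\qquad Y=\begin{pmatrix}0&i\\ i&\gamma\end{pmatrix}.$$
Let $P(x)=\frac1I\sum_{t<I}(1-x/I)^t$. By (2), $d=P(X)(Xz-u)$. In the coordinates $z=\zeta\mathbf 1$ and $u=\omega\sigma$, one round is the linear map
$$\binom{d^{(1)}}{d^{(2)}}=P(X)\binom{A\zeta}{ib\zeta-\omega},\qquad \zeta^+=\zeta-ad^{(1)},\qquad \omega^+=\omega+d^{(2)}.\tag{4}$$

### B.2 Proof of Lemma 1

*Step 1: an eigenvalue equation.* Let $B=P(X)^{-1}$ and
$$H(s,A,b)=B_{11}-B_{12}\,\frac{sB_{21}+iab}{1+sB_{22}}.$$
Suppose $s\ne0$ solves $sH=-aA$. Put
$$d^{(1)}=1,\qquad d^{(2)}=-\frac{sB_{21}+iab}{1+sB_{22}},\qquad \zeta=-\frac as,\qquad \omega=\frac{d^{(2)}}s.$$
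Then $Bd=(A\zeta,\,ib\zeta-\omega)^\top$. So $(\zeta,\omega)$ is an eigenvector of (4) with eigenvalue $1+s$ and $\zeta\ne0$. Since $1+s=(H-aA)/H$, we have $|1+s|>1$ exactly when
$$a|A|^2-2\operatorname{Re}(H\bar A)>0.\tag{5}$$

The $j$-th coefficient of $P$ is at most $1/(j+1)!$ in absolute value. Hence $H$ is analytic and bounded on the complex polydisc $|s|,|A|,|b|\le1/8$, uniformly in $I$, and $H(0,0,0)=1$. For small $A\neq0$ and $b$, the map $s\mapsto-aA/H$ sends the disc $|s|\le2a|A|$ into itself. By Brouwer's theorem a solution $s\ne0$ exists in that disc.

*Step 2: expansion.* Since $Y_{11}=0$, we have $B_{11}=1/P(A)+O(b^2)$, while $B_{12},B_{21}=O(b)$. Thus $(H-1/P(A))/b^2$ is analytic and uniformly bounded. Also $H(0,0,b)=\psi(bY)_{11}$, where
$$\psi(x)=\frac{1-ax}{P(x)}=\sum_j\psi_jx^j.$$
By Cauchy's estimates, at the solution from Step 1,
$$H=\frac1{P(A)}+\big(\psi(bY)_{11}-1\big)+O(b^2|A|).\tag{6}$$
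Computing the powers of $Y$ gives
$$\psi(bY)_{11}-1=-\psi_2b^2-\psi_3\gamma b^3+\psi_4(1-\gamma^2)b^4+O(b^5).$$
With $\lambda=1/I$, inversion of the series for $P$ gives
$$\frac1{P(x)}=1+qx+\frac{1-\lambda^2}{12}x^2+\frac{\lambda(1-\lambda^2)}{24}x^3+\frac{(1-\lambda^2)(19\lambda^2-1)}{720}x^4+O(x^5).$$
Therefore
$$\psi_3=\frac{1-\lambda^2}{12}\Big(\frac1{2I}-a\Big),\qquad\text{and}\qquad \psi_4=\frac{(1-\lambda^2)(4\lambda^2-1)}{720}\ \text{ when }2aI=1.$$
The numbers $1/(2I)$ accumulate only at $0$. So $|\psi_m|\ge c$ uniformly in $I$, both for $m=3$ and for $m=4$.

Use the first family if $m=3$ and the second if $m=4$. For a suitable sign of $\operatorname{Im}\gamma$ and all small $b$,
$$\operatorname{Im}\psi(bY)_{11}\le-c_1b^m.\tag{7}$$

*Step 3: choice of the rotation.* Let $b=\min\{\tau,\tau_0\}/5$ with $\tau_0$ small. Let $A=\delta+i\theta$ with $\delta\le\theta\le b$, so that $|A|+3b\le\tau$. We have
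$$\operatorname{Re}\big(\bar A/P(A)\big)=\delta+q|A|^2+O(\delta\theta^2+\theta^4).$$
Together with (6), (7) and $\theta^2\le|A|^2\le2\theta^2$, this shows that the left side of (5) is at least
$$\beta_+\theta^2-(2\beta_-+Cb^2)\theta^2+2c_1b^m\theta-3\delta.$$
Choose $\theta=c_2b^m/(\beta_-+b^2)$, with $c_2$ so small that $\theta\le b$ and $(2\beta_-+Cb^2)\theta\le c_1b^m$. If $\beta>0$, then $m=3$ and $\theta=c_2b$. In every case the last display is at least
$$\beta_+\theta^2+c_1b^m\theta-3\delta\ \ge\ c\,\Gamma(b)-3\delta.$$
Finally, $\Gamma(5b)\le5^8\Gamma(b)$ and $\Gamma(b)\le C\theta$. For small $c_0$, the hypothesis therefore implies both $\delta\le\theta$ and (5). ∎

### B.3 Proof of Lemma 2

Use the first family. Let $\Omega=\{A:\operatorname{Re}A\ge\delta,\ |A|\le\tau\}$ and $W=(1-A/I)^I$. At $b=0$, the map (4) is diagonal, with entries $1-a(1-W)$ and $1-(1-W)/A$.

Its upper right entry is $aP(X)_{12}=iabP'(A)+O(b^2)$, and $P'\not\equiv0$ because $I\ge2$. So each $(A,0)$ with $A\in\Omega$ is a limit of admissible parameters for which this entry is nonzero. For such parameters every eigenvector has $\zeta\ne0$, and $\rho$ is at least the spectral radius. By continuity,
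$$\rho\ge\max\big\{|1-a(1-W)|,\ |1-(1-W)/A|\big\}\qquad(A\in\Omega).\tag{8}$$
In particular, $\rho<1$ implies $|1-W|\le2/a$ on $\Omega$.

(i) Taking $A=\tau$ gives $\tau\le C_4I$ with $C_4=2+2/a$. For $\kappa\ge2C_4$ we get $\delta\le I/2$. Taking $A=\delta$ in (8), Bernoulli's inequality gives $\rho\ge1-a\delta$.

(ii) Take $A=\delta+i\theta$ with $\theta\in[\tau/4,\tau/2]$. An argument of $W$ is $-I\arctan(\theta/(I-\delta))$. Its derivative in $\theta$ has absolute value
$$\frac{I(I-\delta)}{(I-\delta)^2+\theta^2}\ge\frac1{2(1+C_4^2)}.$$
If $\tau\ge8\pi(1+C_4^2)$, then $W$ is real for some such $\theta$. Taking real parts in (8) gives
$$1-\rho\le\frac{(1-W)\delta}{|A|^2}\le\frac{32\delta}{a\tau^2}=\frac{32}{a\delta\kappa^2}.\qquad∎$$

### B.4 Main Proof of Theorem 1

The case $I=1$ is in Appendix C. Let $I\ge2$ and $\rho<1$. If $m=\infty$, then $I=2$ and Lemma 2(i) gives $1-\rho\le C/\kappa$.

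Otherwise Lemma 1 gives $\delta>c_0\Gamma(\min\{\tau,\tau_0\})$, and there are two cases.

- If $\tau\le\tau_0$, then $\Gamma(c_0\tau)\le c_0^2\Gamma(\tau)<c_0\tau/\kappa$, so $c_0\tau\le\tau_*$. Lemmas 2(i) and 6 give $1-\rho\le C/\Lambda$.
- If $\tau>\tau_0$, then $\delta\ge c_0\tau_0^8/2$. For large $\kappa$, Lemma 2(ii) applies to $\tau=\kappa\delta$. It gives $1-\rho\le C/\kappa^2$, and $\Lambda=O(\kappa^2)$. ∎

## Appendix C. Baseline: One Local Step

For $I=1$, the control variates cancel in the server update. The method is gradient descent-ascent on the average objective, with step $\eta=\eta_l\eta_g$. Expanding the square gives
$$|z_{r+1}-z_*|^2\le(1-2\eta\mu+\eta^2\ell^2)|z_r-z_*|^2.$$
Equality holds for $G_k(z)=(\mu+i\sqrt{\ell^2-\mu^2})z$. The factor is always at least $1-\kappa^{-2}$, and it is at most $1-\eta\mu$ when $\eta\le\mu/\ell^2$. Since $\Lambda\asymp\kappa^2$ here, both theorems hold for $I=1$.

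## Appendix D. Proof of Lemma 3

Throughout, $I\ge2$ and $\tau$ is below a sufficiently small constant. The initial state is any pair with $\Pi z_0=z_0$ and $\Pi u_0=0$. We omit the index $r$ when possible. Define
$$e_t=F_t-g,\qquad w_t=\frac{I-1-2t}{2I},\qquad M=\mathbb E_tw_te_t,\qquad h=\Pi^\perp g,$$
$$U=\tfrac1a|z|^2+q|u|^2,\qquad V=\tfrac1a|\Delta z|^2+q|\Delta u|^2,\qquad D=\mathbb E_t\langle\Delta F_t,\Delta x_t\rangle.$$
Note that $V\asymp|d|^2$. The relations (2) are linear in $(z,u,x_t,F_t)$, so the differenced sequences satisfy them too.

### D.1 Lemmas

**Lemma 7.**

(i) $|g|\le C\tau\sqrt U$, $\ |\Delta x_t|\le C|d|$, $\ |\Delta F_t|\le C\tau|d|$, and $|e_t|\le2\tau|d|$.

(ii) $|d_{r+1}|\le C|d_r|$ and $|\Pi\Delta d|\le C\tau|d|$.

(iii) $\delta U\le C(\mathbb E_t\langle F_t,x_t\rangle+|\Delta u|^2)$ and $\delta V\le C(D+|\Delta^2u|^2)$.

(iv) $c\delta^2U\le V\le CU$.

*Proof.* From (2) and $|F_t|\le\tau|x_t|$ we get $\max_t|x_t|\le2(|z|+|u|)$. The same holds for the differences. Also $\max_t|e_t|\le\tau\max_t|d+e_t|$. These bounds give (i). Part (ii) follows from $d_{r+1}=\Pi d_r+\Delta g_r$.

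For (iii), note that $|u|\le|g|+|\Delta u|$ and $|z|\le|u|+\mathbb E_t(|x_t|+|F_t|)$. Hence $U\le C(\mathbb E_t|x_t|^2+|\Delta u|^2)$. Now use strong monotonicity, and repeat the argument for the differences.

For (iv), we have $\delta|z|^2\le\langle F(z)-u,z\rangle\le2|d||z|$ and $|u|\le\tau|z|+2|d|$. This gives the first inequality. The second follows from (i). ∎

**Lemma 8 (Energy inequality).** Any sequences satisfying the linear relations (2) obey
$$\Delta U+2\mathbb E_t\langle F_t,x_t\rangle+\tfrac18|\Delta u|^2\le\beta|\Pi d|^2+3\mathbb E_t|e_t|^2-2\langle h,M\rangle.\tag{9}$$

*Proof.* Put $\varphi_t=F_t-u=d+e_t$. Then
$$\frac1{I^2}\sum_{j<t<I}\langle\varphi_t,\varphi_j\rangle=q|d|^2-\frac1{2I}\mathbb E_t|e_t|^2,\qquad \frac1{I^2}\sum_{j<t<I}\varphi_j=qd+M.$$
Substituting the formula for $x_t$ gives
$$\mathbb E_t\langle F_t,x_t\rangle=\langle\Pi d,z\rangle-q|d|^2+\tfrac1{2I}\mathbb E_t|e_t|^2-q\langle u,\Delta u\rangle-\langle u,M\rangle.$$
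Also $\Delta U=-2\langle\Pi d,z\rangle+a|\Pi d|^2+2q\langle u,\Delta u\rangle+q|\Delta u|^2$. Hence
$$\Delta U+2\mathbb E_t\langle F_t,x_t\rangle=\beta|\Pi d|^2-q|\Delta u|^2+\tfrac1I\mathbb E_t|e_t|^2-2\langle u,M\rangle.$$
Finally use $u=h-\Delta u$, $q\ge1/4$, and $2\langle\Delta u,M\rangle\le\frac18|\Delta u|^2+2\mathbb E_t|e_t|^2$. ∎

The next lemma takes the place of a Taylor expansion. It relates the variation of $F$ within a round to its variation between rounds. Let $J=\max\{2,\lceil1/a\rceil\}$, $\bar w=\mathbb E_tw_t^2/a$, and
$$n_r^2=\sum_{j=0}^{J}\big(\tau D_{r+j}+\tau^2|\Delta d_{r+j}|^2\big),\qquad N_r=n_r+\tau^2|d_r|.$$
By Lemma 7, $N_r\le C\tau|d_r|$.

**Lemma 9.**

(i) $\mathbb E_t|\Delta^2F_t|^2\le Cn^2$.

(ii) $e_t=-\frac{w_t}a\Delta g+\hat e_t$, where $\mathbb E_t|\hat e_t|^2\le CN^2$. Also $\mathbb E_t|\Delta e_t|^2\le CN^2$.

(iii) If $m<\infty$, there is a sequence $Q$ with $|Q|\le C\tau|d|$ such that
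$$M=-\bar w\,\Delta g+\Delta Q+O(n+\tau^{m-1}|d|).$$

*Proof.* (i) Fix $r$. Let $\nu_t$ be the quantity in Lemma 5 for the points $x_{r,t},\dots,x_{r+J+1,t}$. By (2) and Lemma 5, for $j<J$,
$$|\Delta^2x_{r+j,t}|\le C|\Delta d_{r+j}|+10\,\mathbb E_i\nu_i.$$
So $\mathbb E_t\nu_t^2\le Cn^2+C\tau^2\mathbb E_t\nu_t^2$, and hence $\mathbb E_t\nu_t^2\le Cn^2$. Lemma 5 now gives (i).

(ii) For $t\le t'<I$, let $s=(t'-t)/(aI)\in[0,J]$ and $\xi=x_{t'}-x_t-s\Delta x_t$. By (2) and $\Pi^\perp d=\Delta u=\Delta g-\Delta d$,
$$\xi=-\frac{t'-t}I(\Delta g-\Delta d)-\frac1I\sum_{t\le j<t'}e_j+\frac sI\sum_{j<t}(\Delta d+\Delta e_j).\tag{10}$$
Lemma 5 and the Lipschitz bound give
$$F_{t'}-F_t=s\Delta F_t+O(\nu_t+\tau|\xi|).\tag{11}$$
By (10) and Lemma 7, $|\xi|\le C(\tau|d|+|\Delta d|)$. Thus (11) holds in both rounds $r$ and $r+1$ with error $O(\nu_t+N_r)$.

Subtracting the two versions and using $|\Delta^2F_t|\le10\nu_t$ gives
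$$\Delta F_{t'}-\Delta F_t=O(\nu_t+\nu_{t'}+N).$$
This bound is symmetric in $t,t'$. Averaging over $t'$ gives $\Delta e_t=O(\nu_t+N)$. Substituting into (11), we obtain for all $t,t'$
$$F_{t'}-F_t=\frac{t'-t}{aI}\Delta g+O(\nu_t+\nu_{t'}+N).$$
Averaging over $t'$ proves (ii).

(iii) For $m=3$, use (ii) and take $Q=0$.

For $m=4$, pair each $t<(I-1)/2$ with $t'=I-1-t$. Then $(t'-t)/I=2w_t$, and $\sum_{t\le j<t'}w_j=w_t$ by antisymmetry. Inserting (ii) into (10) gives
$$\xi=w_t\Big(\frac1{aI}-2\Big)\Delta g+O(N+|\Delta d|).$$
The first term vanishes because $2aI=1$. Thus $\tau|\xi|\le C(n+\tau^3|d|)$. By (11),
$$M=\frac1I\sum_{t<(I-1)/2}w_t(F_t-F_{t'})=-\frac2{aI}\sum_{t<(I-1)/2}w_t^2(\Delta g+\Delta e_t)+O(n+\tau^3|d|).$$
Take $Q=-\frac2{aI}\sum_{t<(I-1)/2}w_t^2e_t$. ∎

Fix $R\ge1$. Below, $\sum$ runs over $0\le r<R$, and $\|y\|^2=\sum|y_r|^2$. We use summation by parts in the form
$$\sum\langle y_r,\Delta y'_r\rangle=\langle y_R,y'_R\rangle-\langle y_0,y'_0\rangle-\sum\langle\Delta y_r,y'_{r+1}\rangle.\tag{12}$$

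**Lemma 10.** Let $S=V_R+\sum D_r+\|\Delta^2u\|^2$. Then
$$\|n\|^2\le C\big(\tau S+\tau^2\|\Pi\Delta d\|^2\big),\tag{13}$$
$$\tfrac1{16}S\le2V_0+(\beta+C_1\tau^2)\|\Pi\Delta d\|^2+C\tau^2\|n\|\|d\|.\tag{14}$$

*Proof.* Inequality (13) follows from the definition of $n$ and from $\Pi^\perp\Delta d=\Delta^2u$. The terms with index at least $R$ contribute $O(\tau^2V_R)$ by Lemma 7.

Apply (9) to the differenced sequences and sum:
$$\tfrac18S\le V_0+\beta\|\Pi\Delta d\|^2+\sum\big(3\mathbb E_t|\Delta e_t|^2-2\langle\Delta h,\Delta M\rangle\big).$$
By Lemma 9(i) and (ii),
$$\mathbb E_t|\Delta e_t|^2=\mathbb E_t\langle\Delta e_t,\Delta\hat e_t\rangle+O(nN),$$
$$-2\langle\Delta h,\Delta M\rangle=2\bar w\langle\Delta h,\Delta^2h\rangle-2\mathbb E_tw_t\langle\Delta h,\Delta\hat e_t\rangle.$$
The bound $2\langle\Delta h,\Delta^2h\rangle\le\Delta|\Delta h|^2$ telescopes to at most $C\tau^2V_R$.

Apply (12) to the two terms containing $\Delta\hat e_t$. The boundary terms are $O(\tau^2(V_0+V_R))$. The remaining summands are $O(n_rN_{r+1})$, because Lemma 9(i) bounds $\Delta^2e_t$ and $\Delta^2h$. Since $N_R\le C\tau|d_R|$,
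$$\sum n_r(N_r+N_{r+1})\le C\big(\|n\|^2+\tau^2\|n\|\|d\|+\tau^2V_R\big).$$
Insert (13) and absorb the terms of size $C\tau S$ into the left side. This proves (14). ∎

### D.2 Main Proof of Lemma 3

We first show that one of the functions $\Phi=V$ and $\Phi=U+\frac{\tau^2}\delta V$ satisfies, for every $R$,
$$\delta\sum\Phi_r\le C\Phi_0.\tag{15}$$
A large constant $C_2\ge\max\{1,2C_1\}$ is fixed in Case 2. We then take $\tau_1$ small enough that $C_2\tau_1^2<1/2$, and finally take $C_0$ large.

**Case 1: $m<\infty$ and $\beta\ge-C_2\tau^2$.** Here $m=3$ and $\beta_+\tau^2+\tau^4\le C\Gamma(\tau)$. In (14), use $\|\Pi\Delta d\|\le C\tau\|d\|$, the bound $2\tau^2\|n\|\|d\|\le\|n\|^2+\tau^4\|d\|^2$, and (13). This gives
$$S\le C\big(V_0+\Gamma(\tau)\|d\|^2\big).$$
By Lemma 7(iii), $\delta\sum V_r\le CS$. Since $\delta\ge C_0\Gamma(\tau)$ and $\|d\|^2\asymp\sum V_r$, inequality (15) holds with $\Phi=V$.

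**Case 2: $m<\infty$ and $\beta<-C_2\tau^2$.** Now (14) gives
$$S+|\beta|\,\|\Pi\Delta d\|^2\le C\big(V_0+\tau^2\|n\|\|d\|\big).$$
We have $\tau+\tau^2/|\beta|\le C\tau^{m-3}$, because $|\beta|\ge1/2$ when $m=4$. So (13) gives $\|n\|^2\le C\tau^{m-3}(V_0+\tau^2\|n\|\|d\|)$. Hence
$$\|n\|\le C\big(\sqrt{V_0}+\tau^{m-1}\|d\|\big).\tag{16}$$

Next sum (9) for the original sequences. By Lemma 7 and $|\beta|\le1$,
$$U_R+c\Big(\delta\sum U_r+|\beta|\,\|d\|^2\Big)\le U_0+C\tau^2\|d\|^2-2\sum\langle h,M\rangle.$$
Insert Lemma 9(iii), and recall that $|h|\le C\tau\sqrt U$. The three resulting terms are bounded as follows.

- The term $2\bar w\langle h,\Delta h\rangle\le\bar w\Delta|h|^2$ sums to at most $C\tau^2U_R$.
- By (12), the term containing $\Delta Q$ sums to $O(\tau^2(U_0+U_R+\|d\|^2))$.
- By (16), the remainder sums to at most $C\tau(\sum U_r)^{1/2}(\sqrt{V_0}+\tau^{m-1}\|d\|)$.

None of these constants depends on $C_2$. Choose $C_2$ so large that the terms $C\tau^2\|d\|^2$ are absorbed on the left. Young's inequality then gives
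$$\delta\sum U_r+|\beta|\,\|d\|^2\le C\Big(U_0+\frac{\tau^2}\delta V_0+\frac{\tau^{2m}}\delta\|d\|^2\Big).$$
The hypothesis $\delta\ge C_0\Gamma(\tau)$ implies $\tau^{2m}/\delta\le2|\beta|/C_0$, so the last term is absorbed as well. Since $\tau^2\le|\beta|$, inequality (15) holds with $\Phi=U+\frac{\tau^2}\delta V$.

**Case 3: $I=2$ and $a=1/4$.** Put
$$\varphi_r=F(z_r)-u_r,\qquad \chi_r=\varphi_r-\Pi g_r,\qquad y_r=F(z_{r+1})-g_r,\qquad Z_r=8[z_r,z_{r+1}]+|\chi_r|^2.$$
Then $\varphi_r=\Pi g_r+\chi_r$ and $\varphi_{r+1}=\Pi g_r+y_r$. Also $\Pi g_r=-4\Delta z_r$, so $\langle\Pi g_r,\Delta\varphi_r\rangle=-4[z_r,z_{r+1}]$. It follows that
$$\Delta|\varphi_r|^2=-Z_r+|y_r|^2.\tag{17}$$
Using $x_{r,1}=z_r-\varphi_r/2$, we compute
$$\Delta^2z_r=\tfrac14(\chi_{r+1}-y_r),\qquad x_{r,1}-z_{r+2}=\tfrac14(y_r-2\chi_r-\chi_{r+1}),$$
$$y_r=-\tfrac12\Delta^2F(z_r)-\tfrac12\big(F(x_{r,1})-F(z_{r+2})\big).$$
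Lemma 5 for $z_r,z_{r+1},z_{r+2}$ now gives $|y_r|^2\le C\tau(Z_r+Z_{r+1})+C\tau^2|y_r|^2$. The last term is absorbed.

Since $\varphi=d+e_0$, Lemma 7 gives $|\varphi|^2\asymp V$ and $Z\le C|\varphi|^2$. Strong monotonicity gives
$$Z\ge\tfrac\delta2|\Pi g|^2+|\chi|^2\ge\tfrac\delta4|\varphi|^2.$$
Summing (17) yields $\sum Z_r\le2|\varphi_0|^2$ for small $\tau$. Thus (15) holds with $\Phi=V$.

**From summability to a rate.** The initial state was arbitrary, so (15) can be started at any round. The tails $T_r=\sum_{j\ge r}\Phi_j$ therefore satisfy $T_r\le(C/\delta)\Phi_r$. Hence $T_{r+1}\le(1-c\delta)T_r$, and
$$\Phi_r\le(C/\delta)(1-c\delta)^r\Phi_0.$$
For either choice of $\Phi$, Lemma 7(iv) gives $U_r\le C\delta^{-3}(1-c\delta)^rU_0$. With the algorithm's initialization, $U_0\le CE_0$. ∎

## Appendix E. Proof of Theorem 2

The case $I=1$ is in Appendix C. For $I\ge2$, the step size gives $\delta=c/\Lambda$ and $\tau=c\kappa/\Lambda$. By Lemma 6, if $c$ is small then $\tau=\lambda\tau_*$ with $\lambda\le\min\{1,\tau_1,1/C_0\}$. Thus $\tau\le\tau_1$ and
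$$\Gamma(\tau)\le\lambda^2\Gamma(\tau_*)\le\lambda^2\tau_*/\kappa=\lambda\delta\le\delta/C_0.$$
Lemma 3 gives $|z_r-z_*|^2\le C\Lambda^3e^{-c'r/\Lambda}E_0$ for a constant $c'>0$. Since $\Lambda=O(\kappa^2)$, the bound on the number of rounds follows, and $\mathcal R(\eta_g,I)\le C\Lambda$. Theorem 1 gives the reverse inequality.

It remains to minimize (1) over $I$.

- If $\eta_g>1$, then $\beta\ge\eta_g-1$ for every $I$, and $\Lambda\asymp\kappa^2$.
- If $\eta_g=1$, then $\Lambda=\kappa^{4/3}+\kappa^2/I$.
- If $\eta_g<1$, the first two cases of (1) are at least $\kappa^{6/5}$. This order is attained by any fixed $I>1/(1-\eta_g)$ with $2\eta_gI\ne1$. The last two cases are available exactly when $1/(2\eta_g)$ is an integer at least $2$.

This proves Table 1. ∎
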